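# On the Sequential Cost of Tempered SMC with Random Walk Moves in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a large population can shorten a tempered Sequential Monte Carlo (SMC) sampler on $\mathbb R^d$. Each of $N$ particles makes $p$ random walk Metropolis moves with proposal variance of order $1/d$. The target is strongly log-concave and log-smooth, with a bound on its third derivatives. For every deterministic temperature schedule and every rule for timing multinomial resampling, the usual estimate of the normalizing constant reaches a fraction $\varepsilon$ of the true value with probability at most $M(p\vee d)\sqrt{\log 2N}/(\varepsilon d^{3/2})$. A matching upper bound shows that the least sufficient number of moves is of order $d^{3/2}/\sqrt{\log N}$ when $d^5\le N\le e^{cd}$. For the standard Gaussian target, with a smooth schedule, resampling before every move and $d\ll p\ll d^{3/2}/\sqrt{\log d}$, we prove a sharp transition in $\log N$ and compute its location.

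## 1 Introduction

SMC samplers [10] carry a population of weighted particles along a sequence of densities by reweighting, resampling and Markov moves. The total weight estimates a ratio of normalizing constants. Without resampling the method is annealed importance sampling [16]. Different particles can be moved in parallel, but the moves along one trajectory are successive. On parallel hardware, the number of moves per particle is therefore a natural measure of cost.

Beskos, Crisan and Jasra [6] proved that $\mathcal O(d)$ bridging steps stabilize the weights for fixed $N$, when the target and the kernels are products. For the full-dimensional random walk Metropolis (RWM) kernel they conjectured that $\mathcal O(d^2)$ moves per particle suffice. They also left open the analysis of resampling when $N$ grows with $d$.

Later work has mostly given upper bounds. Patel, Campbell and Bouchard-Côté [18] bound the asymptotic variance of a single RWM trajectory by $\mathcal O(d^2)$ for well-conditioned log-concave targets. Le Fay, Chopin and Vihola [12], building on [14], show that $\mathcal O(\sqrt d)$ temperatures suffice with resampling if the kernel is run for a mixing time at each. With a mixing time of order $d$, this amounts to $d^{3/2}$ moves per particle, up to logarithms. These results do not say whether a much larger population could replace most of the moves.

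The lower bounds we know of concern other questions. Syed et al. [21] describe the trade-off between particles and temperatures in a model with independent incremental weights, which leaves out slow mixing. Proposition 3.1 of [12] concerns waste-free SMC as the tolerance tends to zero. Ge, Lee and Lu [11] bound the total number of queries of an arbitrary algorithm from below by $d^{1-o(1)}$.

### 1.1 Contribution of the Article

We work under conditions (A1–2) below, which do not require a product target. Schedules are deterministic and resampling is multinomial.

- If $(p\vee d)\sqrt{\log 2N}=o(d^{3/2})$, the estimate divided by the true value tends to zero in probability. This holds for every schedule and every adaptive choice of resampling times (Theorem 4.1).
- The linear schedule attains this order when $d^5\le N\le e^{cd}$ (Theorem 4.2 and Corollary 4.1). Thus polynomially many particles reduce the $d^2$ moves conjectured in [6] to order $d^{3/2}/\sqrt{\log d}$, and no further.
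- In the Gaussian setting of Section 5, the estimate passes from collapse to consistency when $\log N$ crosses an explicit multiple of $d^3/p^2$ (Theorem 5.1).

The lower bounds hold in probability and concern the final estimate alone. A variance bound would not give this, since a large variance can come from rare runs. Failure at an intermediate temperature would not give it either, since the total weight is not a martingale and could recover later. The main new step is Proposition 4.1, which compares the final estimate with the weight of one trajectory.

The mechanism has a counterpart in population genetics, where finite population size limits the speed of a wave of increasing fitness [7, 22]. A rigorous study of a related branching model is in [19]. That literature suggests the right exponent, although we use none of its results.

### 1.2 Structure of the Article

Section 2 defines the algorithm and the conditions. Section 3 treats independent trajectories. Section 4 contains the general results with resampling, and Section 5 the Gaussian threshold. Section 6 discusses their scope. The longer proofs are in the Appendix.

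### 1.3 Notation

We write $\mu(f)=\int f\,d\mu$ and $Kf(x)=\int K(x,dy)f(y)$. Relative entropy is denoted by $\mathrm{KL}$, and the *entropy inequality* is $\nu(f)\le \mathrm{KL}(\nu|\mu)+\log\mu(e^f)$. The positive constants $c$ and $M$ may change between occurrences. Outside Appendix C, they depend only on $\phi_0$ and the constants in (A1–2).

## 2 Sequential Monte Carlo

The target is proportional to $e^{g}$ on $\mathbb R^d$. Put $\Lambda(s)=\log\int e^{sg(x)}dx$. Fix $\phi_0\in(0,1)$ and a deterministic schedule $\phi_0\le\phi_1\le\dots\le\phi_p=1$. Define
$$\Pi_n=e^{\phi_ng-\Lambda(\phi_n)},\qquad G_n=\Pi_n/\Pi_{n-1},\qquad \delta_n=\phi_n-\phi_{n-1}.$$
Values may be repeated, so several moves at one temperature are allowed. Let $K_n$ be a $\Pi_n$-reversible kernel.

> **Algorithm.** Draw $x^1,\dots,x^N$ independently from $\Pi_0$ and set $w^i=1/N$. For $n=1,\dots,p$:
>
> 1. Multiply each $w^i$ by $G_n(x^i)$.
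> 2. Optionally resample.
> 3. Move the particles independently with $K_n$.
> 4. Optionally resample.
>
> Return $\mathcal Z=\sum_i w^i$.

Write $W=\sum_iw^i$ for the current total weight. To resample is to draw $N$ particles independently with probabilities $w^i/W$ and give each the weight $W/N$. The decision to resample may depend on the whole past. This includes the rule of [6], which is based on the effective sample size $\mathrm{ESS}=W^2/\sum_i(w^i)^2$.

An implementation uses $e^{\delta_ng}$ in place of $G_n$. Hence $\mathcal Z$ is the usual estimate of $e^{\Lambda(1)-\Lambda(\phi_0)}$ divided by its true value. By induction, at every stage from the $n$th reweighting until the next one,
$$\mathbb E\sum_iw^if(x^i)=\Pi_n(f),\qquad f\ge0. \tag{1}$$

### 2.1 Framework

Let $P$ be the law of the chain with $X_0\sim\Pi_0$ and $X_n\sim K_n(X_{n-1},\cdot)$. Put
$$D=\sum_{n=1}^p\log G_n(X_{n-1}),\qquad Q=e^DP.$$
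As in [16], reversibility identifies $Q$ with the backward chain: $X_p\sim\Pi_p$ and $X_{n-1}\sim K_n(X_n,\cdot)$. Define
$$h_p=1,\qquad h_{n-1}=G_n\,K_nh_n.$$
Under $Q$, the law of $X_n$ is $h_n\Pi_n$ and the law of $X_{n-1}$ is $(K_nh_n)\Pi_n$. The forward transition is
$$K_n^h(x,dy)=K_n(x,dy)\,h_n(y)/K_nh_n(x).$$

### 2.2 Conditions

The constants $0<m\le L$ and $0<l_-\le l_+$ do not depend on $d$.

**(A1)** The function $g$ is $C^3$, with $-LI\preceq\nabla^2g\preceq-mI$ and $|\nabla\Delta g|\le L\sqrt d$.

**(A2)** $K_n$ is the RWM kernel for $\Pi_n$ with proposal $\mathcal N(x,l_n^2I/d)$, for a deterministic $l_n\in[l_-,l_+]$.

For a product target $g(x)=\sum_jg_1(x_j)$, (A1) holds if $-L\le g_1''\le-m$ and $|g_1'''|\le L$. Without loss of generality, $g$ attains its maximum at $0$ and $g(0)=0$.

## 3 The Algorithm Without Resampling

A Metropolis move changes the log-density by an amount of order one [8, 17]. The next result turns this familiar limitation into a lower bound on $D$. It is an analogue of the thermodynamic inequalities between heat flow and dissipation [20].

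**Proposition 3.1.** *Assume (A1–2). There is $c>0$ such that $D_*=cd^2/(p\vee d)$ satisfies*
$$Q(D\le D_*)\le4e^{-D_*}.$$
*If the algorithm never resamples, then $\mathbb P(\mathcal Z\ge\varepsilon)\le2(N+1/\varepsilon)e^{-2D_*}$ for every $\varepsilon>0$.*

*Proof.* Realize the $n$th move by drawing $E_n\sim\mathrm{Exp}(1)$ and accepting the proposal $x'$ when $\phi_ng(x')>t:=\phi_ng(X_{n-1})-E_n$. Put $E_n'=\phi_ng(X_n)-t$.

If $X_{n-1}\sim\Pi_n$, the pair $(X_{n-1},t)$ has density proportional to $e^t\mathbb 1\{t<\phi_ng(x)\}$. Given $t$, the move is symmetric on $\{\phi_ng>t\}$, so it preserves this density. Hence $E_n'$ is $\mathrm{Exp}(1)$ and independent of $X_n$. The law $Q$, extended to the variables $E_n$, is generated by reversing these stationary moves. Therefore the $E_n'$ are i.i.d. $\mathrm{Exp}(1)$ under $Q$, as the $E_n$ are under $P$. Moreover,
$$g(X_p)-g(X_0)=S'-S,\qquad S=\sum_n\frac{E_n-1}{\phi_n},\quad S'=\sum_n\frac{E'_n-1}{\phi_n}.$$

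Let $z=(\Lambda'(1)-\Lambda'(\phi_0))/4$. Lemma A.1 gives $z\ge cd$. By the last display, every trajectory lies in at least one of the events
$$A=\{g(X_0)\ge\Lambda'(\phi_0)+z\}\cup\{S\le-z\},\qquad A'=\{g(X_p)\le\Lambda'(1)-z\}\cup\{S'\ge z\}.$$
Apply Chernoff's bound, using Lemma A.1(i) and $\log\mathbb Ee^{\theta(E_n-1)}\le\theta^2$ for $|\theta|\le1/2$. For a small enough constant in $D_*$, both $P(A)$ and $Q(A')$ are at most $2e^{-2D_*}$.

The first claim follows from $Q(D\le D_*)\le e^{D_*}P(A)+Q(A')$. For the second, some particle follows a trajectory in $A$ with probability at most $NP(A)$. The trajectories in $A'$ have expected total weight $Q(A')$, and Markov's inequality applies. ∎

Thus independent trajectories need $p\vee d$ to be at least of order $d^2/\log 2N$.

## 4 Incorporating Resampling

### 4.1 Results

**Theorem 4.1.** *Assume (A1–2). For all $d,p,N\ge1$, every deterministic schedule, every rule for the resampling times and every $\varepsilon\in(0,1]$,*
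$$\mathbb P(\mathcal Z\ge\varepsilon)\le\frac M\varepsilon\,\frac{(p\vee d)\sqrt{\log 2N}}{d^{3/2}}.$$

**Theorem 4.2.** *Assume (A1–2). Let $p\ge d$ and $\phi_n=\phi_0+n(1-\phi_0)/p$. Suppose that the resampling rule ensures $\max_iw^i/W\le\omega$ at every move. Then, for $\varepsilon\in(0,1]$,*
$$\mathbb P(|\mathcal Z-1|>\varepsilon)\le\frac{Mp}{\varepsilon}\,\omega^{1/3}\exp(Md^3/p^2).$$

One may take $\omega=1/N$ if Step 2 always resamples, and $\omega=\sqrt{2/N}$ if it resamples whenever $\mathrm{ESS}<N/2$.

**Corollary 4.1.** *Assume (A1). Let $p(N,d)$ be the least $p$ for which some deterministic schedule, some kernels satisfying (A2) and some resampling rule give $\mathbb P(|\mathcal Z-1|\le1/2)\ge1/2$. For large $d$ and $d^5\le N\le e^{cd}$,*
$$c\,\frac{d^{3/2}}{\sqrt{\log N}}\le p(N,d)\le M\,\frac{d^{3/2}}{\sqrt{\log N}}.$$

*Proof.* Theorem 4.1 gives the lower bound for $p\vee d$. This bound exceeds $d$ when $(\log N)/d$ is small enough, so it holds for $p$.

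For the upper bound, take $\omega=1/N$ and $p=\lceil M'd^{3/2}/\sqrt{\log N}\rceil$. Choose $M'$ so large that $p\ge d$ and the exponential factor in Theorem 4.2 is at most $N^{0.01}$. Since $p\le MN^{0.3}$, the error probability tends to zero. ∎

### 4.2 Strategy of the Proof

We compare $\mathbb P$ with the size-biased law $\mathcal Z\,\mathbb P$. The latter has a standard description by one marked particle, as in conditional SMC [1] and in the theory of branching processes [13].

Define $\widehat{\mathbb P}$ by changing the algorithm as follows. A uniformly chosen particle, indexed by $*$, starts from $h_0\Pi_0$ and moves with the kernels $K_n^h$. At a resampling, a uniformly chosen slot receives the marked particle and its mark. The other $N-1$ slots are filled as usual. The weight updates and the rule for the resampling times are unchanged. The marked trajectory then has law $Q$, and we write $D$ for its log-weight.

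Let $h$ denote $h_{n-1}$ before the $n$th reweighting, $K_nh_n$ between that reweighting and the $n$th move, and $h_n$ after the move.

**Lemma 4.1.** *At every stage, the joint law under $\widehat{\mathbb P}$ of the history and the event $\{*=k\}$ has density $w^kh(x^k)$ with respect to $\mathbb P$. In particular, the complete history has law $\mathcal Z\,\mathbb P$. For any function $\Xi\ge0$ of the history up to the current stage,*
$$\widehat{\mathbb E}\big[\Xi/(w^*h(x^*))\big]=N\,\mathbb E\,\Xi. \tag{2}$$

*Proof.* We include the ancestor indices in the history. The initial density is $h_0(x^k)/N$. Reweighting does not change $w^kh(x^k)$. A move from $x^k$ to $y^k$ multiplies the density by $h_n(y^k)/K_nh_n(x^k)$. A resampling in which slot $k$ has parent $j$ multiplies $w^jh(x^j)$ by $W/(Nw^j)$. This completes the induction. Summing over $k$ gives the other claims. ∎

Resampling noise could destroy a small group of good particles, and there may be very many resampling steps. The next inequality shows that the marked particle compensates for this noise, for any test function that it maximizes.

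**Lemma 4.2.** *Let $\varphi$ take values in $(0,1]$, with $\varphi(x^*)=1$. Let $Y$ and $Y'$ be the values of $\sum_iw^i\varphi(x^i)$ before and after a resampling. Then $\widehat{\mathbb E}[Y/Y'\mid\text{past}]\le1$.*

*Proof.* Let $\tau_1,\dots,\tau_N$ be the values of $\varphi$ at independent draws from the weighted population. Then $Y=W\,\mathbb E\tau_1$, and $Y'$ has the law of $(W/N)(1+\tau_2+\dots+\tau_N)$. By independence and exchangeability, the conditional expectation equals
$$N\,\mathbb E\frac{\tau_1}{1+\tau_2+\dots+\tau_N}\le N\,\mathbb E\frac{\tau_1}{\tau_1+\dots+\tau_N}=1.\qquad∎$$

In Appendix B we apply this to the particles whose value of $g$ is close to $g(x^*)$. The result is the following comparison.

**Proposition 4.1.** *Assume (A1–2) and $\eta:=\log2N\le d$. Then*
$$\widehat{\mathbb E}\,(D-\log\mathcal Z)_+\le M\big(\sqrt{\eta d}+p\eta/d\big).$$

*Proof of Theorem 4.1.* Put $\theta=(p\vee d)\sqrt\eta/d^{3/2}$. We may assume $\theta\le1$. Then $\eta\le d$, $p\eta/d\le\sqrt{\eta d}$ and $D_*=c\sqrt{\eta d}/\theta$. Propositions 3.1 and 4.1 give
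$$\widehat{\mathbb P}(\log\mathcal Z\le D_*/2)\le4e^{-D_*}+M\sqrt{\eta d}/D_*\le M\theta.$$
By Lemma 4.1 and $\mathbb E\mathcal Z=1$,
$$\mathbb P(\mathcal Z\ge\varepsilon)\le\varepsilon^{-1}\widehat{\mathbb P}(\log\mathcal Z\le D_*/2)+e^{-D_*/2}\le M\theta/\varepsilon.\qquad∎$$

## 5 Example on a Gaussian Target

Let $g(x)=-|x|^2/2$ and $\phi_n=\phi(n/p)$, where $\phi\in C^1[0,1]$ is fixed and nondecreasing from $\phi_0$ to $1$. Use the proposal variance $l^2/(\phi_nd)$ with $l>0$ fixed. Resample always at Step 2 and never at Step 4. With $Z\sim\mathcal N(0,1)$, define
$$\gamma=l^2\,\mathbb E(Z-l/2)_+^2,\qquad \varrho=\phi'/\phi,\qquad I_d=\frac{\|\varrho\|_\infty^2}{16\gamma^2}\,\frac{d^3}{p^2}.$$

**Theorem 5.1.** *In this setting, let $d\to\infty$ with $p/d\to\infty$ and $d^3/(p^2\log d)\to\infty$. Fix $\epsilon_0\in(0,1)$.*

*(i) If $\log N\ge(1+\epsilon_0)I_d$, then $\mathcal Z\to1$ in probability.*

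*(ii) If $\log N\le(1-\epsilon_0)I_d$, then $\mathcal Z\to0$ in probability.*

The proof is in Appendix C.

**Remark 5.1.** The threshold is set by the fastest part of the schedule, whereas the limiting variance in [6] is an integral along it. Since $\int_0^1\varrho=\log(1/\phi_0)$, the schedule $\phi(t)=\phi_0^{1-t}$ minimizes $I_d$. Numerically, $\gamma$ is largest near $l=1.85$.

## 6 Discussion and Extensions

Our lower bounds concern the standard estimate of the normalizing constant. They do not restrict the estimation of fixed-dimensional marginals, for which the Markov moves alone can suffice. They also do not apply to parallel-in-time schemes that use warm starts from earlier runs, as in [18].

A schedule chosen from an independent pilot run is covered, by conditioning on that run. A schedule tuned from the current particles is not. Lemma 4.2 uses multinomial resampling, and we have no analogue for systematic resampling. The exact constant in the threshold remains open for non-Gaussian targets.

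## A Technical Results

We assume (A1–2) throughout this appendix. Write $\pi_s=e^{sg-\Lambda(s)}$. This density is $sm$-strongly log-concave, so the following standard facts apply [4]:

- $\mathrm{Var}_{\pi_s}f\le\pi_s(|\nabla f|^2)/(sm)$.
- For $s\ge\phi_0$ and $1$-Lipschitz $f$, we have $\pi_s\big(e^{c(f-\pi_sf)^2}\big)\le2$.
- The isoperimetric profile of $\pi_s$ is at least $\sqrt{sm}$ times the standard Gaussian profile.

**Lemma A.1.** *There is a constant $v$ such that:*

*(i) $\Lambda''(s)\le vd$ for $s\ge\phi_0/2$, and $\Lambda''(s)\ge cd$ for $s\in[\phi_0,1]$.*

*(ii) $\nu(g)-\Lambda'(s)\le\sqrt{2vd\,\mathrm{KL}(\nu|\pi_s)}$ for $s\in[\phi_0,1]$ and every probability measure $\nu$.*

*(iii) $\log G_n\le\delta_n(g-\Lambda'(\phi_{n-1}))\le\delta_nd/\phi_0$. Consequently $h_n\le e^{d/\phi_0}$.*

*Proof.* Integration by parts gives $\pi_s(|\nabla g|^2)=-\pi_s(\Delta g)/s\le Ld/s$. Thus $\Lambda''(s)=\mathrm{Var}_{\pi_s}g\le Ld/(ms^2)$.

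Put $T=d+s\,x\cdot\nabla g$. Integration by parts also gives $\pi_s(fT)=-\pi_s(x\cdot\nabla f)$. Taking $f=1$ yields $m\pi_s(|x|^2)\le-\pi_s(x\cdot\nabla g)=d/s$. Taking $f=g$ and $f=T$ yields
$$\mathrm{Cov}_{\pi_s}(g,T)=d/s,\qquad \pi_s(T^2)=d-s\,\pi_s(x\cdot\nabla^2g\,x)\le d(1+L/m).$$
Cauchy–Schwarz completes (i).

For (ii), the entropy inequality gives $\theta(\nu(g)-\Lambda'(s))\le\mathrm{KL}(\nu|\pi_s)+vd\theta^2/2$ for all $\theta>0$. Optimize over $\theta$.

For (iii), use the convexity of $\Lambda$, the bound $g\le0$, and $-\Lambda'(s)=-\pi_s(g)\le-\pi_s(x\cdot\nabla g)=d/s$. ∎

Let $b_n(x)$ and $B_n(x)$ be the first and second moments of $g(X')-g(x)$ when $X'\sim K_n(x,\cdot)$.

**Lemma A.2.** *We have $\Pi_n(e^{cd\,b_n^2})\le2$ and $\Pi_n(e^{cdB_n})\le e^{Md}$.*

*Proof.* Let $\sigma=l_n/\sqrt d$ and $Z\sim\mathcal N(0,I)$. Since
$$|g(x+\sigma Z)-g(x)|\le\sigma|\nabla g(x)\cdot Z|+L\sigma^2|Z|^2/2,$$
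we have $B_n(x)\le M(1+|x|^2/d)$. Concentration of $|x|$ and $\Pi_n(|x|^2)\le Md$ give the second claim.

Next, $b_n(x)=\mathbb E\chi(g(x+\sigma Z)-g(x))$, where $\chi(t)=t(1\wedge e^{\phi_nt})$ is $C^1$ with $|\chi'|\le1$. For a unit vector $e$, put $F=e\cdot\nabla g$. The Gaussian Poincaré inequality and the heat equation give
$$\mathrm{Var}\,F(x+\sigma Z)\le\sigma^2L^2,\qquad|\mathbb EF(x+\sigma Z)-F(x)|\le\tfrac12\sigma^2L\sqrt d.$$
Hence $|e\cdot\nabla b_n(x)|\le\mathbb E|F(x+\sigma Z)-F(x)|\le M/\sqrt d$. Invariance gives $\Pi_n(b_n)=0$, and concentration proves the first claim. ∎

**Lemma A.3.** *If $0\le f\le e^{d/\phi_0}$ and $\Pi_n(f^2)=1$, then*
$$1-\Pi_n\big((K_nf)^2\big)\ge(c/d)\,\Pi_n(f^2\log f^2).$$

*Proof.* Gaussian RWM is a positive operator [5, Lemma 3.1]. The left side is therefore at least the Dirichlet form $\mathcal E(f)=\frac12\iint\Pi_n(dx)K_n(x,dy)(f(x)-f(y))^2$.

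Let $\Phi(t)$ be the infimum of $(\Pi_n\otimes K_n)(A\times A^c)/\Pi_n(A)$ over sets with $0<\Pi_n(A)\le t$. We use Corollary 16 of [2]. It assumes that $\|K_n(x,\cdot)-K_n(y,\cdot)\|_{TV}\le1-\epsilon$ whenever $|x-y|\le r$, and that $\tilde I$ is a continuous, concave, symmetric lower bound for the isoperimetric profile. It concludes that
$$\Phi(t)\ge\tfrac\epsilon4\min\{1,r\tilde I(t/2)/t\},\qquad t\le1/2.$$

By smoothness, the symmetry of the proposal and Jensen's inequality, the acceptance probability from any point is at least $\alpha_0=\frac12e^{-Ll_+^2/2}$. The distance between two Metropolis transitions is at most $1-\alpha_0$ plus the distance between their proposals [2, Section 1.1]. So we may take $r=\alpha_0l_n/\sqrt d$ and $\epsilon=\alpha_0/2$. Gaussian isoperimetry then gives
$$\Phi(t)^2\ge c\min\{1,\log(1/t)/d\}.$$
By Cheeger's inequality, $\mathcal E(u)\ge(c/d)\mathrm{Var}_{\Pi_n}u$ for all $u$. Also $\mathcal E(u)\ge c\,\Phi(t)^2\Pi_n(u^2)$ whenever $u\ge0$ and $\Pi_n(u>0)\le t\le1/2$.

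We now slice $f$ as in [3]. For $j\ge1$, let $u_j=(f-2^j)_+\wedge2^j$. Then $\sum_j\mathcal E(u_j)\le\mathcal E(f)$ and $\Pi_n(u_j>0)\le4^{-j}$. Since $u_j=0$ for $j>Md$, we obtain
$$\mathcal E(f)\ge\frac cd\sum_{j\ge1}j4^j\,\Pi_n(f\ge2^{j+1})\ge\frac cd\,\Pi_n(f^2\log f^2;\,f\ge4).$$
On $\{f<4\}$ we have $f^2\log f^2-f^2+1\le25(f-1)^2$. Moreover $\Pi_n((f-1)^2)\le2\mathrm{Var}_{\Pi_n}f\le Md\,\mathcal E(f)$. Integrating $f^2\log f^2-f^2+1$ over the two regions proves the lemma. ∎

Define
$$k_n=\Pi_n(h_n\log h_n),\qquad k_n'=\Pi_n(K_nh_n\log K_nh_n),\qquad e_n=k_n-k_n'.$$
From Section 2.1,
$$e_n=\mathbb E_Q\,\mathrm{KL}\big(K_n^h(X_{n-1},\cdot)\,\big|\,K_n(X_{n-1},\cdot)\big). \tag{3}$$
Together with Lemma A.1(iii), this gives $0\le k_n'\le k_n\le d/\phi_0$.

**Lemma A.4.** *For every schedule, $k_n\le Md\,e_n$ and $\sum_{n=1}^p\sqrt{e_n}\le Md$.*

*Proof.* Relative entropy is at least one minus the squared Hellinger affinity. Applied in (3), this gives Miclo's inequality [15],
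$$e_n\ge1-\Pi_n\big((K_n\sqrt{h_n})^2\big).$$
Lemma A.3 proves the first claim.

By Lemma A.1(i) and (ii),
$$k_{n-1}=k_n'+\mathbb E_Q\log G_n(X_{n-1})\le k_n'+\delta_n\sqrt{2vdk_n'}+vd\delta_n^2/2.$$
That is, $\sqrt{k_{n-1}}\le\sqrt{k_n'}+\delta_n\sqrt{vd/2}$. Since $k_p=0$, summation gives $\sum_n(\sqrt{k_n}-\sqrt{k_n'})\le M\sqrt d$. When $e_n>0$, the first claim gives
$$\sqrt{e_n}\le M\sqrt d\,e_n/\sqrt{k_n}\le2M\sqrt d\,\big(\sqrt{k_n}-\sqrt{k_n'}\big).$$
Sum over $n$. ∎

**Lemma A.5.** *For the linear schedule with $p\ge d$, we have $\max_n\Pi_n(h_n^2)\le M\exp(Md^3/p^2)$.*

*Proof.* Put $y_n=\log\Pi_n((K_nh_n)^2)$, so that $y_p=0$. For $1\le n<p$, let $\mu=h_n^2\Pi_n/\Pi_n(h_n^2)$ and $\lambda=\mathrm{KL}(\mu|\Pi_n)$. Jensen's inequality gives $\mu(\log h_n)\ge-\log\mu(1/h_n)=\log\Pi_n(h_n^2)$. Hence $\lambda\ge\log\Pi_n(h_n^2)\ge y_n$.

Jensen's inequality with Lemma A.1, and then Lemma A.3, give
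$$e^{y_{n+1}}=\Pi_n(h_n^2)\,\mu(1/G_{n+1})\ge\Pi_n(h_n^2)e^{-\sqrt{2vd\lambda}/p},\qquad e^{y_n}\le\Pi_n(h_n^2)e^{-c\lambda/d}.$$
So $y_n\le y_{n+1}+\sqrt{2vd\lambda}/p-c\lambda/d$. Either $y_n\le y_{n+1}$, or $y_n\le\lambda\le Md^3/p^2$. Backward induction gives $y_n\le Md^3/p^2$ for all $n\ge1$. Finally, $\Pi_{n-1}(h_{n-1}^2)=\Pi_n(G_n(K_nh_n)^2)\le e^{1/\phi_0+y_n}$. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 4.1

Put $a=\sqrt{\eta/d}$ and $\psi(y)=1-\sqrt{1+y^2}$. Then $\psi\le\psi(0)=0$, $\psi(y)\le1-|y|$ and $|\psi'|,|\psi''|\le1$. At each stage of the marked system, define
$$y_i=a\big(g(x^i)-g(x^*)\big),\qquad Y=\sum_i(w^i\wedge w^*)e^{\psi(y_i)},\qquad f_i=\frac{(w^i\wedge w^*)e^{\psi(y_i)}}{Y}.$$
Capping the weights at $w^*$ is what allows arbitrary resampling times. We have $w^*\le Y\le W$, and therefore
$$f_i\le e^{\psi(y_i)},\qquad f_i\le w^i/w^*.$$
The first of these inequalities gives
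$$\sum_if_i|y_i|\le1-\sum_if_i\log f_i\le1+\log N. \tag{4}$$
Initially $Y\ge1/N$, and at the end $Y\le\mathcal Z$. We follow $\log Y$ through each operation, writing $Y'$ for the new value.

*Reweighting.* The $i$th term of $Y$ is multiplied by at least $G_n(x^*)e^{-\delta_n|y_i|/a}$. By Jensen's inequality and (4),
$$\log(Y'/Y)\ge\log G_n(x^*)-\delta_n(1+\log N)/a. \tag{5}$$

*Resampling.* Before resampling, $Y\le\sum_iw^ie^{\psi(y_i)}$. Afterwards equality holds, because the weights are equal. Let $R$ be the sum of $\log(Y/Y')$ over all resamplings. Applying Lemma 4.2 successively gives $\widehat{\mathbb E}e^R\le1$, so
$$\widehat{\mathbb E}R_+\le1. \tag{6}$$

*Moves.* Let $\zeta_i$ be the increment of $g(x^i)$ in the $n$th move, and let $\mathcal F_n$ be the marked history before that move. Jensen's inequality and Taylor's formula give
$$\log(Y'/Y)\ge aJ_n-\tfrac12a^2V_n, \tag{7}$$
where
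$$J_n=\sum_{i\ne*}f_i\psi'(y_i)(\zeta_i-\zeta_*),\qquad V_n=\sum_{i\ne*}f_i(\zeta_i-\zeta_*)^2\ge J_n^2.$$

We first treat the unmarked particles. For $F\ge0$, just before the move,
$$\sum_if_iF(x^i)\le\log\sum_if_ie^{F(x^i)}\le\log\frac{\sum_iw^ie^{F(x^i)}}{w^*h(x^*)}+\log h(x^*).$$
By Jensen's inequality, (2) and (1),
$$\widehat{\mathbb E}\sum_if_iF(x^i)\le\log N+\log\Pi_n(e^F)+k_n'.$$
With Lemma A.2 and $\eta\le d$, this yields
$$\widehat{\mathbb E}\sum_if_ib_n(x^i)^2\le M(\eta+k_n)/d,\qquad\widehat{\mathbb E}\sum_if_iB_n(x^i)\le M. \tag{8}$$

For the marked particle, the entropy inequality and Lemma A.2 give
$$\mathbb E_Qb_n(X_{n-1})^2\le M(1+k_n)/d,\qquad\mathbb E_Q\big[B_n(X_{n-1})+B_n(X_n)\big]\le M. \tag{9}$$
The backward description of $Q$ gives $\widehat{\mathbb E}\zeta_*^2=\mathbb E_QB_n(X_n)$. Together with (8), this shows that $\widehat{\mathbb E}V_n\le M$.

Let $b_n^h(x)$ be the mean of the increment $\zeta$ of $g$ under $K_n^h(x,\cdot)$, and let $\rho=dK_n^h/dK_n$. By Cauchy–Schwarz,
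$$|b_n^h-b_n|=|K_n[(\rho-1)\zeta]|\le\big(K_n[(\sqrt\rho-1)^2]\big)^{1/2}\big(2K_n[(1+\rho)\zeta^2]\big)^{1/2}.$$
Since $K_n[(\sqrt\rho-1)^2]\le K_n[\rho\log\rho]$, (3) and (9) imply
$$\mathbb E_Q|b_n^h-b_n|(X_{n-1})\le M\sqrt{e_n}.$$
Combining this with (8), (9) and $k_n\le Mde_n$ gives
$$\widehat{\mathbb E}\big|\widehat{\mathbb E}[J_n|\mathcal F_n]\big|\le\widehat{\mathbb E}\Big[\sum_if_i|b_n(x^i)|+|b_n^h(x^*)|\Big]\le M(a+\sqrt{e_n}).$$
The martingale part of $\sum_nJ_n$ has variance at most $Mp$. Lemma A.4 therefore gives
$$\widehat{\mathbb E}\Big|\sum_nJ_n\Big|\le M(pa+d+\sqrt p). \tag{10}$$

*Conclusion.* Sum the increments of $\log Y$ and use (5), (6), (7) and (10). We obtain
$$\widehat{\mathbb E}(D-\log\mathcal Z)_+\le\log N+\frac{1+\log N}a+1+M\big(ad+a\sqrt p+a^2p\big).$$
Since $a\sqrt p\le1+a^2p$ and $\eta\le d$, the right side is at most $M(\sqrt{\eta d}+p\eta/d)$. ∎

### B.2 Proof of Theorem 4.2

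We use a truncation in the manner of [9].

**Lemma B.1.** *Suppose that $\max_iw^i/W\le\omega$ at every move. For $H>0$, put $\beta=Q(\max_nh_n(X_n)>H)$. Then*
$$\mathbb P(|\mathcal Z-1|>\varepsilon)\le\big(4\beta+17p\sqrt{\omega H}\big)/\varepsilon.$$

*Proof.* Call a particle *good* if its ancestral trajectory has satisfied $h_j(X_j)\le H$ so far. Put $\tilde h_p=\mathbb 1\{h_p\le H\}$ and $\tilde h_{n-1}=\mathbb 1\{h_{n-1}\le H\}G_nK_n\tilde h_n$. Then $\tilde h_n\le h_n\wedge H$. Define the current function $\tilde h$ as $h$ was defined in Section 4.2.

The process $U=\sum_{i\text{ good}}w^i\tilde h(x^i)$ is a martingale with mean $1-\beta$. Its initial variance is at most $H/N\le\omega H$. Reweighting leaves it unchanged. At a move or a resampling, its conditional variance is at most $\omega WHU$.

Stop when $W$ first exceeds a level $r\ge1$. The total weight changes only at reweightings, so (1) shows that this happens with probability at most $p/r$. The stopped martingale has variance at most $4p\omega rH$. Hence the final value of $U$ satisfies
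$$\mathbb P(|U-1+\beta|>\varepsilon/2)\le p/r+16p\omega rH/\varepsilon^2.$$
Take $r=\varepsilon/\sqrt{\omega H}$. If this is less than $1$, the lemma is trivial. Finally, $\mathcal Z-U$ is nonnegative with mean $\beta$, so $\mathbb P(|\mathcal Z-U-\beta|>\varepsilon/2)\le4\beta/\varepsilon$. ∎

Markov's inequality gives $\beta\le\sum_{n=0}^p\Pi_n(h_n^2)/H$. Theorem 4.2 now follows from Lemmas A.5 and B.1 with $H=\omega^{-1/3}$. ∎

## C Proofs for Section 5

Constants may now also depend on $\phi$, $l$ and the fixed tolerances. Put
$$\kappa=\frac d2,\qquad r_n=\log\frac{\phi_n}{\phi_{n-1}},\qquad\bar u_n=\frac{\kappa\varrho(n/p)}{\gamma p},\qquad\bar u=\frac{\kappa\|\varrho\|_\infty}{\gamma p}.$$
Then $\bar u\to0$ and $I_d=\kappa\bar u^2/2\gg\log d$. Also $\kappa r_n=\gamma\bar u_n+o(\bar u)$, uniformly in $n$.

When the current temperature is $\phi_n$, we describe a particle by $u=1-\phi_n|x|^2/d$. A move replaces $u$ by $u+q/\kappa$, where $q$ is the increment of $\phi_ng$. The $n$th reweighting replaces $1-u$ by $(1-u)e^{r_n}$. In terms of the old coordinate,
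$$\log G_n=\kappa r_n-\kappa(1-u)(e^{r_n}-1). \tag{11}$$

**Lemma C.1.** *For large $d$, $\mathbb Ee^{|q|}\le M$ for all $u\in[-1,1]$. Uniformly in $|u|\le2\bar u$,*
$$\mathbb Eq=-\gamma u+o(\bar u),\qquad\mathbb Eq^2=2\gamma+o(1).$$

*Proof.* The proposed increment has the law of $-l\sqrt{1-u}\,Z_1-l^2|Z|^2/(2d)$, with $Z\sim\mathcal N(0,I)$. This gives the first claim.

The mean of $q$ is the mean of $\chi(t)=t(1\wedge e^t)$ at this increment. Replacing $|Z|^2/d$ by $1$ changes it by $\mathcal O(d^{-1/2})=o(\bar u)$. Let $T\sim\mathcal N(-l^2/2,l^2)$, and recall that $\mathbb E[F(T)e^T]=\mathbb EF(-T)$. The smooth function $u\mapsto\mathbb E\chi(l\sqrt{1-u}Z_1-l^2/2)$ therefore vanishes at $0$. Its derivative there is
$$-\tfrac12l^2\,\mathbb E\chi''(T)=-\tfrac12l^2\,\mathbb E[2-T;\,T>0]=-\mathbb ET_+^2=-\gamma.$$
The second equality is Gaussian integration by parts. Similarly, $\mathbb Eq^2\to\mathbb E[T^2(1\wedge e^T)]=2\gamma$. ∎

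**Lemma C.2.** *Let $u_n=1-\phi_n|X_n|^2/d$. For fixed $\epsilon\in(0,1)$ and $t<1$, with $Q$-probability tending to one,*
$$\max_{n\le p}|u_n|\le(1+\epsilon)\bar u,\qquad\max_{n\le tp}|u_n-\bar u_n|\le\epsilon\bar u.$$

*Proof.* The backward chain satisfies $1-u_{n-1}=e^{-r_n}(1-u_n-q_n/\kappa)$, where $q_n$ is the increment in a move from $X_n$. While $|u_n|\le2\bar u$, Lemma C.1 turns this into
$$u_{n-1}=\Big(1-\frac\gamma\kappa\Big)u_n+\frac\gamma\kappa\bar u_n+\frac{\tilde q_n+o(\bar u)}\kappa,\qquad\tilde q_n=e^{-r_n}\big(q_n-\mathbb E_Q[q_n|X_n]\big).$$
Set $\tilde q_n=0$ once the backward chain has left $[-2\bar u,2\bar u]$. Iterate the recursion from $u_p$, which is of order $d^{-1/2}=o(\bar u)$ in probability. There are three further contributions to $u_n$.

- The error terms contribute $o(\bar u)$.
- The terms $\bar u_j$ contribute a number in $[0,\bar u]$. It equals $\bar u_n+o(\bar u)$ for $n\le tp$, because $\kappa=o(p)$ and $\varrho$ is uniformly continuous.
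- The martingale differences $\tilde q_j$ have deterministic coefficients bounded by $1/\kappa$, with squares summing to at most $M/\kappa$. By Chernoff's bound, their contribution exceeds $\epsilon\bar u/2$ in modulus with probability at most $2e^{-c\kappa\bar u^2}=o(1/p)$.

A union bound and backward induction complete the proof. ∎

*Proof of Theorem 5.1(i).* Let $A_n$ be the supremum of the density of $\kappa(1-u_n)$ under $Q$. From any point, the proposed value of $\phi_n|x|^2/2$ contains an independent summand $l^2\chi^2_{d-1}/(2d)$. Its density is therefore at most $Md$. The rejection probability is at most $1-\alpha_0$, with $\alpha_0$ as in Lemma A.3. Hence
$$A_{n-1}\le e^{r_n}\big((1-\alpha_0)A_n+Md\big).$$
Since $A_p\le1$ and $\max_nr_n\to0$, we get $A_n\le Md$ for all $n$.

The function $h_n$ is radial, so it is the ratio of this density to the $\mathrm{Gamma}(\kappa,1)$ density. Stirling's formula gives
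$$\log h_n\le(1+o(1))\kappa u^2/2+M\log d\qquad\text{for }|u|\le2\bar u.$$
By Lemma C.2,
$$Q\Big(\max_n\log h_n(X_n)>(1+\epsilon_0/2)I_d\Big)\to0. \tag{12}$$
Apply Lemma B.1 with $\omega=1/N$ and $\log H=(1+\epsilon_0/2)I_d$. ∎

*Proof of Theorem 5.1(ii).* We construct a test function whose weighted sum grows exponentially under $\widehat{\mathbb P}$.

*The test function.* For small $\epsilon>0$, there is a smooth nondecreasing function $\Psi_1$ with the following properties:

- $\Psi_1$ is constant on $(-\infty,\epsilon]$ and zero on $[1-3\epsilon,\infty)$;
- $\Psi_1'(z)\le(1-\epsilon)z$ for $z\ge0$;
- $2\Psi_1(\epsilon)\le-(1-\epsilon_0/2)$.

Put $\Psi(u)=\bar u^2\Psi_1(u/\bar u)$ and $\varphi=e^{\kappa\Psi}$. Then $0\le\Psi'\le(1-3\epsilon)\bar u$ and $|\Psi''|\le M$. Since $\Psi\le0$, we have $\Psi'^2\le2\|\Psi''\|_\infty|\Psi|$. It follows that
$$\varphi\Psi'^2\le M/\kappa=o(\bar u^2). \tag{13}$$

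Choose $0<t_1<t_2<1$ such that $\varrho\ge(1-\epsilon)\|\varrho\|_\infty$ on $[t_1,t_2]$. By Lemma C.2, with probability tending to one, the marked particle has $u\ge(1-3\epsilon)\bar u$ at every stage with $n\in[t_1p,t_2p]$. Condition on such a marked trajectory. The marked chain evolves autonomously, so this conditioning does not change the rules for the other particles.

Let $Y=\sum_iw^i\varphi(u^i)$. In this window $\varphi(u^*)=1$, so Lemma 4.2 applies at every resampling.

*One move and the next reweighting.* Just after a resampling, let $f_i=w^i\varphi(u^i)/Y$. The weights are equal, so $f_i\le\varphi(u^i)$. The particles with $u^i<\epsilon\bar u$ thus have total $f$-mass at most
$$Ne^{-(1-\epsilon_0/2)I_d}\le e^{-\epsilon_0I_d/2}=o(\bar u^2).$$
Discard them, and let $\bar f_i$ be the remaining masses, renormalized.

Consider an unmarked particle with $u\ge\epsilon\bar u$. Let $\xi$ be the factor by which the two operations multiply its term in $Y$, with the argument of (11) capped at $2\bar u$. The cap only lowers this factor. Taylor's formula gives $|\log\xi|\le M\bar u(1+|q|)$ and, uniformly in $u$ and $n$,
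$$\log\xi=\Psi'(u)q+\gamma\bar u_n\big(u\wedge2\bar u-\Psi'(u)\big)+o(\bar u^2)(1+q^2).$$
Recall that $\Psi'$ vanishes above $\bar u$. For large $d$, Lemma C.1 now yields
$$\mathbb E\xi=1+\gamma\big(\bar u_n-\Psi'(u)\big)\big(u\wedge2\bar u-\Psi'(u)\big)+o(\bar u^2)\ge1+\gamma\epsilon^3\bar u^2,$$
because the two brackets are at least $2\epsilon\bar u$ and $\epsilon^2\bar u$. The same expansion gives $\mathrm{Var}\,\xi\le M\Psi'(u)^2+o(\bar u^2)$. By (11), the marked term is multiplied by at least the constant $\xi_*:=1+\gamma\epsilon^3\bar u^2$.

Put $S=\sum_i\bar f_i(\xi_i-1)$. Then $\gamma\epsilon^3\bar u^2\le\mathbb ES\le M\bar u^2$. Independence, the bound $\bar f_i\le2\varphi(u^i)$ and (13) give $\mathrm{Var}\,S=o(\bar u^2)$. Jensen's inequality gives $\mathbb ES^6\le M\bar u^6$ and $\mathbb E(1+S)^{-2}\le M$. Therefore
$$\mathbb E\frac1{1+S}=\mathbb E\Big[1-S+S^2-\frac{S^3}{1+S}\Big]\le1-\gamma\epsilon^3\bar u^2+o(\bar u^2).$$
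Since $Y'/Y\ge(1-o(\bar u^2))(1+S)$, the conditional mean of $Y/Y'$ is at most $e^{-c\bar u^2}$.

*Conclusion.* Let $Y_1$ and $Y_2$ be the values of $Y$ at the start and end of the window. Multiplying the bounds above shows that $Y_1/Y_2$ has conditional mean at most $e^{-cp\bar u^2}$.

By (2) with $\Xi=1$, and by (12), we have $Y_1\ge w^*\ge e^{-3I_d}$ with $\widehat{\mathbb P}$-probability tending to one. Also $p\bar u^2=4I_d\,p/d\gg I_d$. Hence $Y_2\to\infty$ in $\widehat{\mathbb P}$-probability.

The total weight $W_2$ at the end of the window satisfies $W_2\ge Y_2$ and $\mathbb EW_2=1$. For fixed $\varepsilon,r>0$, Lemma 4.1 gives
$$\mathbb P(\mathcal Z\ge\varepsilon)\le\mathbb P(W_2>r)+\varepsilon^{-1}\widehat{\mathbb P}(W_2\le r)\le1/r+o(1).$$
Let $r\to\infty$. ∎
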